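# A SHORT PROOF OF THE GINÉ–GUILLOU RATE FOR KERNEL DENSITY ESTIMATORS UNDER RANDOM CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be the kernel density estimator with bandwidth $a_n$ built on the Kaplan-Meier estimator, and let $\bar f_n$ be the true density smoothed by the same kernel. Giné and Guillou proved that $f_n-\bar f_n$ is a.s. of order $\sqrt{|\log(a_n\wedge\varepsilon_n)|/(na_n\varepsilon_n)}$, uniformly on the half line that stops $a_n$ short of the $(1-\varepsilon_n)$-quantile of the observations. An elementary proof is given here. A one-step recursion compares the Kaplan-Meier estimator with an average of independent variables, and this average is handled by symmetrization and the inequalities of Doob and Lévy. The argument needs fewer hypotheses than the original one and gives a somewhat sharper bound.

*AMS subject classifications.* Primary: 62G07, 62G20, 60F15; Secondary: 62N01.

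*Key words and phrases:* Right censoring, Kaplan-Meier estimator, kernel smoothing, almost sure rates, inverse probability weighting.

## 1. Introduction

Consider i.i.d. lifetimes $X,X_1,X_2,\dots$ with distribution function $F$ and bounded density $f$. Independently of them, take i.i.d. censoring times $Y,Y_1,Y_2,\dots$ with continuous distribution function $G$. One observes the copies $\xi_i=(Z_i,\delta_i)$ of $\xi=(Z,\delta)=(X\wedge Y,1_{X\le Y})$. Write $S=1-F$ and $\bar G=1-G$, so that the distribution function $H$ of $Z$ is continuous and $1-H=S\bar G$. Let $\tau_H$ be the right end point of its support, $H_n$ the empirical distribution function of $Z_1,\dots,Z_n$, and $\hat F_n$ the Kaplan-Meier (1958) estimator, recalled in Section 2.

Throughout, $K$ is a probability density that vanishes off $[-1,1]$ and has a bounded derivative. For bandwidths $a_n\to0$ and levels $\varepsilon_n\in(0,1)$, put $T_n=H^{-1}(1-\varepsilon_n)$ and

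$$f_n(t)=\frac1{a_n}\int K\Big(\frac{t-x}{a_n}\Big)d\hat F_n(x),\qquad \bar f_n(t)=\frac1{a_n}\int K\Big(\frac{t-x}{a_n}\Big)dF(x).\tag{1.1}$$

Both sequences are assumed nonincreasing and *regular*: $a_{2n}\ge Aa_n$ and $\varepsilon_{2n}\ge A\varepsilon_n$ for some $A>0$ and all $n$.

Diehl and Stute (1988) found the exact rate of $f_n-\bar f_n$ on a fixed half line; see also Schäfer (1986) and Deheuvels and Einmahl (2000) on the local behavior of $\hat F_n$. Growing half lines were treated by Giné and Guillou (2001). Set $\lambda_n=\log(1/(a_n\wedge\varepsilon_n))$ and suppose that

$$\frac{na_n\varepsilon_n}{\lambda_n}\to\infty,\qquad \frac{\lambda_n}{\log\log n}\to\infty.\tag{1.2}$$

Their main result, Theorem 3.3, states that

$$\sup_{t\le T_n-a_n}|f_n(t)-\bar f_n(t)|=O(r_n)\quad\text{a.s.},\qquad r_n:=\sqrt{\frac{\lambda_n}{na_n\varepsilon_n}}.\tag{1.3}$$

They also require that $F$ and $G$ be differentiable, that $a_n\log^2(1/\varepsilon_n)\to0$, and that $n\varepsilon_n/\log n$ diverge at a certain minimal speed. Their proof rests on Talagrand's inequality, entropy bounds for VC classes, Montgomery-Smith's maximal inequality, the Breslow-Crowley expansion and the laws of the iterated logarithm of Giné and Guillou (1999). We know of no other proof of this theorem.

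Here (1.3) is derived from (1.2) with none of these tools and none of the additional requirements (Theorem 3.3). Their Corollary 3.4 follows as well. The main step is deterministic. We compare $\hat F_n$ with the empirical distribution function of the uncensored observations weighted by $1/\bar G$. At each jump, the difference of the two becomes a convex combination of its previous value and an i.i.d. average. If $D_n$ bounds that average, the corresponding density estimators therefore differ by $O(D_n/a_n)$, and also by $O(D_n/S(T_n))$ when this ratio is small. The better of these two bounds is always good enough.

Several ingredients are borrowed. Weighting by $1/\bar G$ and its relation to $\hat F_n$ are well known (Robins and Rotnitzky, 1992; Satten and Datta, 2001), and Goldberg (2019) obtains concentration bounds by comparing estimated with true weights. Closest to Lemma 2.2 is Mao (2026), who shows by induction over the jump times that product limit estimators equal weighted estimators plus an explicit correction. Recursion (2.6) is a form of that identity; what we add is its use as a contraction and the resulting pair of bounds. Proposition 2.1 is a standard symmetrization argument. The partition in Lemma 3.2 is the usual device for oscillation moduli (cf. Stute, 1982), and the dyadic blocking is as in Giné and Guillou. For uncensored data, Portier (2026) has an elementary bound with $\log n$ in place of $\log(1/a_n)$. That factor would be too large here, since (1.2) allows $\lambda_n=o(\log n)$.

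## 2. A maximal inequality and a pathwise comparison

We identify distribution functions with their measures. For a finite signed measure $\mu$ on an interval $I$, let

$$\|\mu\|_I=\sup\{|\mu(J)|:\ J\subset I\text{ an interval}\}.$$

If $\varphi:I\to[0,c]$ is monotone, its level sets are intervals, and so

$$\Big|\int_I\varphi\,d\mu\Big|=\Big|\int_0^c\mu\{\varphi>u\}\,du\Big|\le c\|\mu\|_I.\tag{2.1}$$

Likewise, with $\kappa=\int|K'|$, the formula $K(v)=\int_{-1}^vK'(u)du$ and Fubini's theorem give

$$\int K\Big(\frac{t-x}a\Big)d\mu(x)=\int_{-1}^1K'(u)\,\mu([t-a,t-au])\,du,\qquad \Big|\int K\Big(\frac{t-x}a\Big)d\mu(x)\Big|\le\kappa\|\mu\|_{[t-a,t+a]}.\tag{2.2}$$

Three classical inequalities are needed; for the last two see van der Vaart and Wellner (1996), Lemma 2.3.1 and Proposition A.1.2. The $\eta_i$ are independent symmetric signs, independent of the data.

*Doob:* a nonnegative submartingale satisfies $\Pr\{\max_{n\le N}M_n>u\}\le EM_N/u$ for $u>0$.

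*Symmetrization:* for a countable, uniformly bounded family of measurable functions $h$ and for $\theta>0$,
$$E\exp\Big(\theta\sup_h\Big|\sum_{i\le N}(h(\xi_i)-Eh(\xi))\Big|\Big)\le E\exp\Big(2\theta\sup_h\Big|\sum_{i\le N}\eta_ih(\xi_i)\Big|\Big).$$

*Lévy:* $\Pr\{\max_{k\le N}|\sum_{i\le k}\eta_ic_i|>u\}\le2\Pr\{|\sum_{i\le N}\eta_ic_i|>u\}$ for real $c_i$ and $u>0$.

For a bounded measurable function $g$ of $\xi$, define a random signed measure on $\mathbf R$ by

$$\nu_n^g(B)=\frac1n\sum_{i=1}^n\big(g(\xi_i)1_{Z_i\in B}-E[g(\xi)1_{Z\in B}]\big).$$

**Proposition 2.1.** *If $|g|\le U$, $Eg^2(\xi)\le\sigma^2$ and $0<L\le N\sigma^2/U^2$, then*

$$\Pr\Big\{\max_{n\le N}\,n\|\nu_n^g\|_{\mathbf R}>8\sigma\sqrt{NL}\Big\}\le4e^{-L}.\tag{2.3}$$

*Proof.* As $H$ is continuous, the supremum in $W_n:=n\|\nu_n^g\|_{\mathbf R}$ may be restricted to intervals with rational end points. Thus $W_n$ is a countable supremum of absolute values of martingales, hence a submartingale. Let $\theta=\sigma^{-1}\sqrt{L/N}$, so that $\theta U\le1$.

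Fix the data and arrange the $Z_i$ in increasing order. Each sum $\sum_{i\le N}\eta_ig(\xi_i)1_{Z_i\in J}$ is then a difference of two partial sums of the rearranged terms $\eta_ig(\xi_i)$. Symmetrization, followed by Lévy's inequality conditionally on the data, gives

$$Ee^{\theta W_N/4}\le E\exp\Big(\frac\theta2\sup_J\Big|\sum_{i\le N}\eta_ig(\xi_i)1_{Z_i\in J}\Big|\Big)\le2E\exp\Big(\theta\Big|\sum_{i\le N}\eta_ig(\xi_i)\Big|\Big)\le4\big(E\cosh(\theta g(\xi))\big)^N.$$

Since $\cosh v\le1+v^2$ for $|v|\le1$, this is at most $4e^{N\theta^2\sigma^2}=4e^L$. Now apply Doob's inequality to $e^{\theta W_n/4}$ with $u=e^{2L}$. □

We turn to the product limit estimator. Almost surely the $Z_i$ are distinct and smaller than $\tau_H$, and we assume this from now on. With $m(z)=\#\{i\le n:Z_i\ge z\}$,

$$1-\hat F_n(x)=\prod_{i\le n:\,Z_i\le x}\Big(1-\frac{\delta_i}{m(Z_i)}\Big).$$

For $x<\tau_H$ we compare it with the i.i.d. averages

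$$F_n^*(x)=\frac1n\sum_{i=1}^n\frac{\delta_i1_{Z_i\le x}}{\bar G(Z_i)},\qquad S_n^*(x)=\frac{1-H_n(x)}{\bar G(x)}.$$

Their means are $F(x)$ and $S(x)$. Indeed $1-H=S\bar G$, and conditioning on $X$ shows that

$$E\frac{\delta\varphi(Z)}{\bar G(Z)}=\int\varphi\,dF\tag{2.4}$$

for bounded measurable $\varphi$ vanishing to the right of some $T<\tau_H$. For such $T$, let

$$D_n(T)=\|F_n^*-F\|_{(-\infty,T]}+\sup_{x\le T}|S_n^*(x)-S(x)|.$$

**Lemma 2.2.** *Let $T<\tau_H$ and $D=D_n(T)$. Then:*

*a) $|F_n^*(x)-\hat F_n(x)|\le D$ for all $x\le T$;*

*b) if $D\le S(T)/2$, the jumps at every $z\le T$ satisfy*
$$|F_n^*\{z\}-\hat F_n\{z\}|\le\frac{4D}{S(T)}F_n^*\{z\}.$$

*Proof.* Set $\Delta=F_n^*-\hat F_n$ and $R=F_n^*+S_n^*-1$. Since $F+S=1$, we have $|R|\le D$ on $(-\infty,T]$. The step functions $\hat F_n$ and $F_n^*$ start at zero and move only at uncensored observations. At such a point $z\le T$, with $m=m(z)$,

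$$\hat F_n\{z\}=\frac{1-\hat F_n(z-)}m,\qquad F_n^*\{z\}=\frac1{n\bar G(z)}=\frac{S_n^*(z-)}m.\tag{2.5}$$

Subtracting, we get

$$\Delta(z)=\Big(1-\frac1m\Big)\Delta(z-)+\frac1mR(z-).\tag{2.6}$$

This is a convex combination, so a) follows by induction over the jumps. Then (2.6) and (2.5) give

$$|\Delta(z)-\Delta(z-)|\le\frac{2D}m=\frac{2D}{S_n^*(z-)}F_n^*\{z\}.$$

Under the hypothesis of b) we have $S_n^*(z-)\ge S(T)-D\ge S(T)/2$, which finishes the proof. □

## 3. The almost sure size of $f_n-\bar f_n$

The standing assumptions on $F$, $G$, $K$ and the two regular sequences remain in force. For large $n$ put $\ell_n=\log\log n$ and $L_n=\log(1/a_n)+\ell_n$. In place of (1.2) we assume only

$$\frac{na_n\varepsilon_n}{L_n}\to\infty.\tag{3.1}$$

This follows from (1.2), under which $L_n=O(\lambda_n)$. Write

$$s_n=S(T_n),\qquad\gamma_n=\bar G(T_n),\qquad\text{so that}\quad s_n\gamma_n=\varepsilon_n\le\gamma_n.$$

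In the proofs, $N$ ranges over the powers of 2, and each $n$ is paired with the $N$ for which $n\le N<2n$. By monotonicity and regularity,

$$T_n\le T_N,\quad Aa_n\le a_N\le a_n,\quad \frac{\gamma_N}{\gamma_n}\ge\frac{\varepsilon_N}{\varepsilon_n}\ge A,\quad \ell_N=O(\ell_n),\quad L_N=O(L_n).\tag{3.2}$$

Note also that $\sum_N(\log N)^{-2}<\infty$. Finally, let $f_n^*$ be defined as $f_n$ in (1.1), with $F_n^*$ in place of $\hat F_n$.

**Lemma 3.1.** *Under (3.1), $D_n(T_n)=O\big(\sqrt{\ell_n/(n\gamma_n)}\big)$ a.s.*

*Proof.* For each $N$ consider

$$g(\xi)=\frac{\delta1_{Z\le T_N}}{\bar G(Z)},\qquad h(\xi)=\frac1{\bar G(Z\wedge T_N)}.$$

Since $Z\le Y$, we have $0\le g\le h\le1/(\bar G(Y)\vee\gamma_N)$. The variable $\bar G(Y)$ is uniform on $(0,1)$, so both second moments are at most $\int_0^1(u\vee\gamma_N)^{-2}du\le2/\gamma_N$.

By (3.1), for large $N$ Proposition 2.1 applies to $g$ and $h$ with $U=1/\gamma_N$, $\sigma^2=2/\gamma_N$ and $L=2\ell_N$. The two exceptional events have total probability at most $8(\log N)^{-2}$. Hence, by Borel-Cantelli and (3.2),

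$$\|\nu_n^g\|_{\mathbf R}+\|\nu_n^h\|_{\mathbf R}=O\Big(\sqrt{\frac{\ell_n}{n\gamma_n}}\Big)\quad\text{a.s.}$$

The left side dominates $D_n(T_n)$. Indeed, $\nu_n^g=F_n^*-F$ on $(-\infty,T_N]$ by (2.4), and for $x\le T_N$, by (2.1) with $c=1$,

$$|S_n^*(x)-S(x)|=\Big|\int_{(x,\infty)}\frac{\bar G(z\wedge T_N)}{\bar G(x)}\,d\nu_n^h(z)\Big|\le\|\nu_n^h\|_{\mathbf R}.\qquad\square$$

**Lemma 3.2.** *Under (3.1),*

$$\sup_{t\le T_n-a_n}|f_n^*(t)-\bar f_n(t)|=O\Big(\sqrt{\frac{L_n}{na_n\gamma_n}}\Big)\quad\text{a.s.}$$

*Proof.* Cut $(-\infty,T_N]$ into consecutive intervals $I_j$ of $F$-measure $a_N$, the last one possibly of smaller measure. For large $N$ there are at most $2/a_N$ of them. The functions $g_j(\xi)=\delta1_{Z\in I_j}/\bar G(Z)$ are bounded by $U=1/\gamma_N$, and by (2.4),

$$Eg_j^2(\xi)=\int_{I_j}\frac{dF}{\bar G}\le\frac{a_N}{\gamma_N}=:\sigma^2,\qquad\|\nu_n^{g_j}\|_{\mathbf R}=\|F_n^*-F\|_{I_j}.$$

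By (3.1), $L=2L_N$ is admissible in Proposition 2.1 for large $N$. The exceptional events have total probability at most $(8/a_N)e^{-2L_N}\le8(\log N)^{-2}$. By Borel-Cantelli and (3.2),

$$\max_j\|F_n^*-F\|_{I_j}=O\Big(\sqrt{\frac{a_nL_n}{n\gamma_n}}\Big)\quad\text{a.s.}$$

For $t\le T_n-a_n$, the window $[t-a_n,t+a_n]$ lies in $(-\infty,T_N]$ and has $F$-measure at most $2\|f\|_\infty a_N/A$. It therefore meets at most $2+2\|f\|_\infty/A$ of the $I_j$. So $\|F_n^*-F\|_{[t-a_n,t+a_n]}$ obeys the same bound, uniformly in $t$, and (2.2) gives the lemma. □

Together with Lemma 2.2, these two estimates yield the main result.

**Theorem 3.3.** *Let $F$ have a bounded density, let $G$ be continuous, and let $K$ be a probability density that vanishes off $[-1,1]$ and has a bounded derivative. Let $a_n\to0$ and $\varepsilon_n$ be regular nonincreasing sequences satisfying (3.1). Then*

$$\sup_{t\le T_n-a_n}|f_n(t)-\bar f_n(t)|=O\Bigg(\sqrt{\frac{s_n\log(1/a_n)+\log\log n}{na_n\varepsilon_n}}\Bigg)\quad\text{a.s.}\tag{3.3}$$

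*In particular, (1.2) implies (1.3).*

*Proof.* Let $D_n=D_n(T_n)$ and $\rho_n=\sqrt{\ell_n/(na_n\varepsilon_n)}$, which tends to zero. We work on the event of probability one on which Lemmas 3.1 and 3.2 hold. As $\gamma_n=\varepsilon_n/s_n$, Lemma 3.1 says that $D_n=O(\rho_n\sqrt{a_ns_n})$. Therefore

$$\frac{D_n}{a_n\vee s_n}=O(\rho_n).\tag{3.4}$$

Let $n$ be large and $t\le T_n-a_n$. If $s_n\le a_n$, then Lemma 2.2 a) and (2.2) give

$$|f_n(t)-f_n^*(t)|\le2\kappa\,\frac{D_n}{a_n}.$$

If $s_n>a_n$, then $D_n\le s_n/2$ by (3.4). Lemma 2.2 b) and $K\ge0$ give

$$|f_n(t)-f_n^*(t)|\le\frac{4D_n}{s_n}f_n^*(t)\le4(\|f\|_\infty+1)\frac{D_n}{s_n},$$

where we used that $\bar f_n\le\|f\|_\infty$ and that the bound in Lemma 3.2 tends to zero. In either case (3.4) applies, so

$$\sup_{t\le T_n-a_n}|f_n(t)-f_n^*(t)|=O(\rho_n).\tag{3.5}$$

Adding the bound of Lemma 3.2, which equals $\sqrt{s_nL_n/(na_n\varepsilon_n)}$, proves (3.3). Under (1.2), condition (3.1) holds and the numerator in (3.3) is $O(\lambda_n)$. □

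*Remark (adaptive intervals).* The bound (3.3) also holds with the supremum taken over $t\le H_n^{-1}(1-\varepsilon_n)-a_n$. To see this, let $T_n'=H^{-1}(1-\varepsilon_n/2)$ and apply Proposition 2.1 to $g=1_{Z>T'_{N/2}}$, with $U=1$, $\sigma^2=\varepsilon_{N/2}\le\varepsilon_n/A$ and $L=2\ell_N$. By Borel-Cantelli,

$$1-H_n(T_n')-\varepsilon_n/2=\nu_n^g((T_n',\infty))=O\big(\sqrt{\varepsilon_n\ell_n/n}\big)=o(\varepsilon_n)\quad\text{a.s.}$$

Hence $H_n^{-1}(1-\varepsilon_n)\le T_n'<\max_{i\le n}Z_i$ eventually. Now apply the theorem to $\varepsilon_n/2$ and note that $S(T_n')\le s_n$.

Giné and Guillou also identify a leading term. Their process $L_{n,1}$ is $V_n(x)=\int_{(-\infty,x]}d(F_n^*-F)/S$ in our notation, and the term is

$$Q_n(t)=\frac{S(t+a_n)}{a_n}\int_{-1}^1\big(V_n(t-a_nu)-V_n(t)\big)K'(u)\,du.$$

**Corollary 3.4.** *If (1.2) holds in Theorem 3.3, then for some constant $C<\infty$,*

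$$\limsup_n\frac1{r_n}\sup_{t\le T_n-a_n}|f_n(t)-\bar f_n(t)|=\limsup_n\frac1{r_n}\sup_{t\le T_n-a_n}|Q_n(t)|=C\quad\text{a.s.}$$

*Moreover, $C=0$ whenever $s_n\log(1/a_n)=o(\lambda_n)$.*

*Proof.* By the identity in (2.2) and $\int K'=0$,

$$f_n^*(t)-\bar f_n(t)-Q_n(t)=\frac1{a_n}\int K\Big(\frac{t-x}{a_n}\Big)\Big[1-\frac{S(t+a_n)}{S(x)}\Big]d(F_n^*-F)(x).$$

On $[t-a_n,t+a_n]$ the bracket is monotone and lies between $0$ and $1\wedge(2\|f\|_\infty a_n/s_n)$. By (2.1), (2.2) and (3.4), the right side is $O(D_n/(a_n\vee s_n))=O(\rho_n)$, uniformly in $t\le T_n-a_n$. Since $\rho_n=o(r_n)$, this and (3.5) show that both upper limits equal

$$\limsup_n r_n^{-1}\sup_{t\le T_n-a_n}|f_n^*(t)-\bar f_n(t)|,$$

which is finite by Lemma 3.2. On this range of $t$, one observation contributes at most $\|K\|_\infty/(na_n\varepsilon_n)=o(r_n)$ to $f_n^*(t)$. The upper limit is thus a tail variable, hence a.s. constant by Kolmogorov's zero-one law. The last assertion follows from (3.3). □

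Giné and Guillou ask whether $C$ remains positive when $\varepsilon_n\to0$. In general it does not: if $\varepsilon_n\to0$ and $F(\tau_H)=1$, then $s_n\to0$ and so $C=0$. This happens for standard normal $X$ and $Y$ with $a_n=\varepsilon_n=(n+1)^{-1/4}$, where all their hypotheses hold. Their narrower conjecture, for $1-G$ comparable to $1-H$ and $\varepsilon_n\ge a_n$, is not addressed here.
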